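\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ld}{\mathrm{Ld}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Exact Quantum Classification of Boolean Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known set $S$ of $M$ Boolean oracles is divided into two or more classes, and
we must find the class of the black-box oracle. Every nonconstant partial
function of Boolean inputs is a problem of this kind. We determine the
worst-case cost of turning a bounded-error quantum algorithm for such a problem
into one that is always correct. Let $Q$ and $Q_E$ be the bounded-error and the
exact quantum query complexities.
(i) For \emph{any} $S$ and \emph{any} division into classes,
$Q_E=O(Q\lceil\log M/\log 2Q\rceil)$. Also $Q_E=O(Qd)$, where $d$ is the
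Littlestone dimension of $S$.
(ii) Both bounds are optimal in the worst case up to a constant factor, the first
for all $Q$ and all $M\ge 2Q^2$, and the second for all $Q$ and $d$.
(iii) If $M$ is at most a fixed polynomial in $Q$, then $Q_E$, $Q$ and the square
root of the randomized query complexity are all $\Theta(\sqrt L)$, where $L$ is a
fractional certificate parameter. Thus certainty costs a quantum algorithm only a
constant factor on such promises, whereas it can cost a classical algorithm a
logarithmic factor. Only queries are counted, and arbitrary unitary gates are
allowed.
\end{abstract}

\section{Introduction}

A \emph{Boolean oracle} is a string $x$ of $N$ bits that an algorithm can read
only through queries. In the oracle identification problem of Ambainis, Iwama,
Kawachi, Masuda, Putra and Yamashita \cite{AIK04}, $x$ is promised to lie in a
known set $S$ of $M$ strings, and the task is to name it. Their paper closes by
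proposing a coarser task, namely to decide whether $x$ lies in a given subset of
$S$. We allow any number of subsets and call this the \emph{oracle classification
problem}: a function $f$ on $S$ is known, and we must output $f(x)$. We write
$Q(f)$ and $R(f)$ for its quantum and randomized query complexities with bounded
error, and $Q_E(f)$ and $D(f)$ for its quantum and classical query complexities
with no error at all.

The two basic identification problems, Grover search with one solution and the
Bernstein--Vazirani problem, have exact algorithms that are optimal up to a
constant factor \cite{BHMT02,BV97}. In general, however, certainty is expensive.
To decide whether $x$ is all zero or has at least $2N/3$ ones takes one query with
bounded error and $\Omega(N)$ queries exactly. This promise is exponentially
large, and it is natural to ask how large a promise has to be to force a given gap.

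For classical algorithms Adleman's argument \cite{Adl78} gives the answer. Repeat
the algorithm $O(\log M)$ times and fix its coins; this shows
$D(f)=O(R(f)\log M)$. A quantum algorithm has no coins to fix. Repetition leaves a
small error that depends on $x$. Amplitude amplification removes the error only if
its probability is known precisely, and identifying $x$ in order to compute that
probability can be far harder than computing $f(x)$.

{\bf Our Contribution.}
We prove a quantum counterpart of Adleman's bound and show that it is optimal. Let
$f$ be any nonconstant function on any set $S$ of $M$ oracles.

(i) With $Q=Q(f)$, and with $\Ld(S)\le\log M$ the Littlestone dimension of $S$,
\[
 Q_E(f)=O\left(Q\cdot\min\left\{\left\lceil\frac{\log M}{\log 2Q}\right\rceil,\
 \Ld(S)\right\}\right).
\]
The bound does not involve $N$ or the number of classes. It remains true with
$\sqrt{R(f)}$ in place of $Q$ (Theorem~\ref{main}).

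(ii) For all integers $q\ge1$ and $M\ge2q^2$, the largest $Q_E(f)$ among problems
with $Q(f)\le q$ and at most $M$ oracles is $\Theta(q\log M/\log 2q)$. Among
problems with $Q(f)\le q$ and $\Ld(S)\le d$ it is $\Theta(qd)$
(Theorems~\ref{main} and~\ref{lower}).

(iii) If $M\le(2Q(f))^\alpha$ for a constant $\alpha$, then $Q_E(f)$, $Q(f)$ and
$\sqrt{R(f)}$ all equal $\Theta(\sqrt{L(f)})$, where $L(f)$ is the parameter
defined in Section~2 (Theorem~\ref{small}).

The denominator $\log 2Q$ has no classical analogue (Section~5), and it is what
gives (iii). All these results concern queries only. The gates between queries are
arbitrary, and we make no claim about running time.

We explain the method for the bound in terms of $M$. Put
$k\approx\log M/\log 2Q$. We run a halving algorithm of the type introduced in
\cite{AIK04} for $O(k)$ steps. Its error is $2^{-\Theta(k)}$, which is in general
much larger than $1/M$, so we cannot afford to correct the inputs one at a time.
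Instead we cancel the error by a second algorithm whose expected output is
precisely the missing amount. This rests on two facts. First, on $S$, a decision
tree of \emph{any} depth can be simulated without bias by $O(kQ)$ quantum queries,
if the output may be scaled by a polynomial of degree $O(k)$ in the depth
(Theorem~\ref{sim}). Second, this polynomial growth lets us apply sufficiently
smooth functions, and not just polynomials, to probabilities. A smooth function
can be constant on a whole interval, and that is the source of exactness.

{\bf Related Results.}
The bounded-error complexity of identification in terms of $N$ and $M$ was studied
in \cite{AIK04} and settled by Kothari \cite{Kot14}. Servedio and Gortler
\cite{SG04} related it to classical learning. Arunachalam, Gilani and Mande
\cite{AGM26} recently showed that the known classical simulations are optimal.
They also introduced a fractional extended teaching dimension, which is
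essentially our $L(f)$ in the case of identification, and proved for that case the
bounds on $Q$ and $R$ that appear below as Propositions~\ref{hybrid}
and~\ref{rand}. The parameter is a variant of Aaronson's randomized certificate
complexity \cite{Aar08}.

For an arbitrary Boolean-valued $f$, Aaronson and Ben-David \cite{AB16} proved
$R(f)=O(Q(f)^2\log M)$. With Adleman's argument this gives
$Q_E(f)\le D(f)=O(Q(f)^2\log^2M)$. Xu, Xue, Zhang and Wu \cite{XXZW26} showed that
at most $\log M+1$ further queries make an algorithm exact once its error is below
a threshold. Their threshold is $M^{-\Theta(M)}$ in general and $M^{-O(1)}$ for
identification, so repetition gives $Q_E(f)=O(Q(f)M\log M)$ and $O(Q(f)\log M)$,
respectively. We know of no earlier bound for general $f$ that is linear in $Q(f)$
and polylogarithmic in $M$.

Several of our tools are borrowed. Exact amplitude amplification is from
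\cite{BH97,BHMT02}. Ettinger, H{\o}yer and Knill \cite{EHK04} removed bias by
inverting the matrix of output probabilities, and we do so in
Lemma~\ref{shallow}. Guessing answers with few mistakes goes back to Littlestone
\cite{Lit88} and was used for quantum speedups in \cite{Kot14,LL16}. Our signed
skipping of queries inverts an erasure channel, as in population recovery
\cite{DRWY12}. The passage from polynomial growth to smooth functions is a
classical device in Banach algebras \cite{Dix60}. The lower bound follows the
polynomial technique of \cite{BCWZ99,KSW07}.

\section{Formalization}

A query to $x\in\{0,1\}^N$ maps $|j,b\rangle$ to $(-1)^{bx_j}|j,b\rangle$. An
algorithm alternates queries with arbitrary unitaries and ends with a measurement.
Coins and intermediate measurements can be deferred, so we use them freely. The
cost is the largest number of queries on any branch. Bounded error means error at
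most $1/3$, and an exact algorithm outputs $f(x)$ with probability one for every
$x\in S$. Logarithms are to base 2, and $f$ is always nonconstant.

We view a set $Z$ of oracles as a matrix whose rows are the oracles. Let
$Z_{j,b}=\{x\in Z:x_j=b\}$, and let $Z|_J$ be the set of restrictions of the rows
to a set $J$ of columns. The \emph{Littlestone dimension} $\Ld(Z)$ is the largest
depth of a complete binary decision tree in which every leaf is reached by a row
of $Z$. It is at most $\log|Z|$, and at most the largest number of ones in a row.
It does not increase when rows or columns are deleted. If column $j$ is not
constant on $Z$, then one of $Z_{j,0}$ and $Z_{j,1}$ has smaller dimension than $Z$.

We use three known search algorithms.

\begin{proposition}\label{search}
Fix a string $z$ and a list of $n$ columns, and call a column $j$ of the list
marked if $x_j\ne z_j$. The following algorithms query only these columns.

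{\rm(a) \cite{BCWZ99}} For $0<\varepsilon\le1/2$, $O(\sqrt{n\log(1/\varepsilon)})$
queries find a marked column with probability at least $1-\varepsilon$ if one
exists. An unmarked column is never returned.

{\rm(b) \cite{DH96}} $O(\sqrt n)$ queries return the first marked column, or
``none'' if there is none, with success probability at least $1/2$.

{\rm(c) \cite{BBHT98}} $O(\sqrt{n/t})$ queries distinguish, with bounded error, no
marked columns from at least $t$ marked columns.
\end{proposition}

Let $L(f)\ge1$ be the least number $L$ with the following property. For every
$z\in\{0,1\}^N$, whether in $S$ or not, there are a class $v(z)$ and a probability
distribution $\pi_z$ on the columns such that
\begin{equation}\label{cert}
 \pi_z\{j:x_j\ne z_j\}\ge 1/L\qquad\mbox{for all $x\in S$ with $f(x)\ne v(z)$.}
\end{equation}

\begin{proposition}\label{hybrid}
$L(f)\le144\,Q(f)^2$ and $L(f)\le 6R(f)$.
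\end{proposition}
\begin{proof}
This is the hybrid argument \cite{BBBV97}. Run a $T$-query bounded-error algorithm
on $z$. Let $v(z)$ be its most likely output, and let $\pi_z$ be the distribution
of the queried column at a uniformly random time. Suppose $f(x)\ne v(z)$, and let
$p$ be the left side of (\ref{cert}). The output $f(x)$ has probability at most
$1/2$ on $z$ and at least $2/3$ on $x$. In the quantum case the final states on $x$
and $z$ are at distance at most $2T\sqrt p$, so $2T\sqrt p\ge1/6$. In the classical
case the two runs can be coupled to agree except with probability $Tp$, so
$Tp\ge1/6$.
\end{proof}

An \emph{estimator} for $h:S\to\mathbb R$ with \emph{weight} $W$ is a quantum
algorithm whose output always lies in $[-W,W]$ and whose expected output on each
$x\in S$ is exactly $h(x)$. Suppose finitely many $h_i$ have $T$-query estimators
with weights $W_i$. Then $\sum_ic_ih_i$ has a $T$-query estimator with weight
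$\sum_i|c_i|W_i$: choose $i$ with probability proportional to $|c_i|W_i$, run its
estimator, and rescale the output. Estimators of constant weight are all that we
need.

\begin{proposition}\label{amplify}
Name the classes by strings in $\{0,1\}^m$. If $(-1)^{s\cdot f}$ has a $T$-query
estimator with weight $2$ for every $s\in\{0,1\}^m$, then $Q_E(f)\le6T$.
\end{proposition}
\begin{proof}
Fix $s$ and $x$, and put $g=(-1)^{s\cdot f(x)}$. Replace the output $o$ by a random
sign with mean $o/2$, and defer all measurements. We obtain a $T$-query unitary $A$
and a fixed $\pm1$-valued observable $\Sigma$ such that $V=A^{-1}\Sigma A$
satisfies $V^2=I$ and $\langle0|V|0\rangle=g/2$. With $\Gamma=2|0\rangle\langle0|-I$,
\[
 V\Gamma V|0\rangle=gV|0\rangle-|0\rangle,\qquad
 V\Gamma V\Gamma V|0\rangle=-g|0\rangle .
\]
So $6T$ queries produce the phase $-g$ and leave no garbage. Do this in uniform
superposition over $s$, and apply the Hadamard transform to read $f(x)$, as in
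\cite{BV97}.
\end{proof}

\section{Unbiased Simulation of Decision Trees}

Fix an integer $q\ge1$, and let $\Phi$ be either one of the two \emph{potentials}
\[
 \Phi(Z)=\Ld(Z),\qquad\qquad \Phi(Z)=\frac{2\log|Z|}{\log 2q},
\]
defined for nonempty $Z$. Put $k=\lceil\Phi(S)\rceil\ge1$. Both potentials are
nonnegative and do not increase when rows or columns are deleted. All constants in
this section and the next are absolute. We first describe a refinement of the
Column Flip of \cite{AIK04}.

{\bf Guessing.}
Say that a column $j$ \emph{splits} $Z$ if $Z_{j,0}$ and $Z_{j,1}$ are both
nonempty and both have potential at most $\Phi(Z)-1/q$. Call $Z$ \emph{flat} if no
column splits it.

\begin{lemma}\label{guess}
Every flat $Z$ has a \emph{guess}: a string $z$ such that, for every $j$, the set
$Z_{j,1-z_j}$ is empty or has potential at most $\Phi(Z)-1$.
\end{lemma}
\begin{proof}
On a constant column let $z_j$ be the common value. For the first potential, on any
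other column choose $z_j$ so that $Z_{j,1-z_j}$ has smaller dimension than $Z$. For
the second, let $z_j$ be the majority value, and write $\Phi(Z)=(\ln|Z|)/\Lambda$
with $\Lambda=\frac12\ln 2q$. Since $j$ does not split $Z$, the majority has
fraction greater than $e^{-\Lambda/q}\ge1-\Lambda/q$. So the minority has fraction
less than $\Lambda/q$. This is at most $e^{-\Lambda}$, because $\ln2q\le\sqrt{2q}$.
\end{proof}

Let $T$ be a decision tree of depth $d$ with numbers at its leaves. Its
\emph{guessing form} is the following tree. It simulates $T$ and keeps the set $Z$
of rows of $S$ that are consistent with the answers so far.
\begin{itemize}
\item If some column splits $Z$, it queries such a column. We call this node
\emph{heavy}.
\item Otherwise it looks at the current node of $T$. At a leaf it stops with the
same value. If $T$ asks for a column that is constant on $Z$, it follows the common
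value without a query.
\item If $Z$ is flat and $T$ asks for any other column $j$, it queries $j$. We call
this node \emph{light}. The answer $z_j$ given by the guess of $Z$ is the
\emph{default}, and the other answer is a \emph{mistake}.
\end{itemize}
The guessing form agrees with $T$ on $S$. Every query has two answers with nonempty
$Z$, so the tree can be run on any string. Each heavy node lowers $\Phi$ by at
least $1/q$, and each mistake lowers it by at least 1. Hence
\begin{equation}\label{path}
 \mbox{every path has at most $kq$ heavy nodes, $d$ light nodes and $k$ mistakes.}
\end{equation}

\begin{lemma}\label{shallow}
A decision tree of depth at most $600kq^2$ with values in $[-1,1]$ has, as a
function on $S$, an estimator with $O(kq)$ queries and weight $2^{O(k)}$.
\end{lemma}
\begin{proof}
We first give a procedure that follows the guessing form of a tree of depth $d$. It
starts at the root and works in rounds.

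{\it Step 1.}~Walk down from the current node. Query each heavy node classically,
and take the default edge at each light node without a query. Stop at a leaf, or
after $q$ heavy nodes, or after $q^2$ light nodes.

{\it Step 2.}~Use Proposition~\ref{search}(b) to search for the first light node of
this walk at which $x$ does not give the default answer. If a node is reported,
move to its non-default child. Otherwise move to the end of the walk.

{\it Step 3.}~Stop at a leaf or after $r=\lceil d/q^2\rceil+2k+1$ rounds. Otherwise
start a new round.

The procedure makes $O(rq)$ queries. Its \emph{transcript} $\tau$ lists the
classical answers and the reports. Let $J_\tau$ be the set of columns met on its
walks, so that $|J_\tau|\le 2rq^2$. The probability $p_\tau(x)$ of $\tau$ depends
only on $x|_{J_\tau}$. So does the statement that $\tau$ is \emph{correct for $x$},
meaning that all its answers and reports are the true ones. Each $x$ has exactly
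one correct transcript, and its probability is at least $2^{-r}$. In that
transcript every round but the last passes a mistake, or $q$ heavy nodes, or $q^2$
light nodes, on the true path of $x$. By (\ref{path}) it ends at the leaf of $x$.

Next let $J$ be any set of $O(kq^2)$ columns. We claim that every function $h$ on
$S|_J$ has an estimator with $O(kq)$ queries and weight $2^{O(k)}\max|h|$. Run the
procedure for the tree that reads all of $J$, with the guessing form built from
$S|_J$. Here $r=O(k)$, and the leaves correspond to the rows $y\in S|_J$. If we
reach $y$, we test whether $x|_J=y$ by Proposition~\ref{search}(a) with
$\varepsilon=2^{-r-1}$. This costs $O(kq)$ queries. Only columns of $J$ are
queried, so we can define a square matrix $P$ indexed by $S|_J$, where $P(x,y)$ is
the probability that $y$ is reached and accepted on input $x$. Then
\[
 P(x,x)\ge2^{-r},\qquad\sum_{y\ne x}P(x,y)\le2^{-r-1}.
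\]
By diagonal dominance $P$ is invertible and $\max|P^{-1}h|\le2^{r+1}\max|h|$. Output
$(P^{-1}h)(y)$ if $y$ is accepted, and $0$ otherwise. The mean is $PP^{-1}h=h$,
which proves the claim.

Finally, run the procedure for the given tree; again $r=O(k)$. On transcript $\tau$,
apply the claim with $J=J_\tau$ to the function
\[
 h_\tau(x)=\left\{\begin{array}{ll}
 (\mbox{value of the leaf reached by }\tau)/p_\tau(x)&\mbox{if $\tau$ is correct for $x$,}\\
 0&\mbox{otherwise.}\end{array}\right.
\]
It depends only on $x|_{J_\tau}$ and is bounded by $2^r$. The expected output is
$\sum_\tau p_\tau(x)h_\tau(x)$, which is the value of the tree at $x$.
\end{proof}

Deeper trees need no more queries. Only the weight grows, and it grows
polynomially.

\begin{theorem}\label{sim}
There is a constant $C_0$ such that every decision tree of depth $d$ with values in
$[-1,1]$ has, as a function on $S$, an estimator with at most $C_0kq$ queries and
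weight
\[
 C_0^k\left(1+\frac{d}{kq^2}\right)^{10k}.
\]
\end{theorem}
\begin{proof}
We first show how to skip about a quarter of the queries of a tree $T$ of depth
$d$. Follow its guessing form, keeping a multiplier that is initially 1. Treat
heavy nodes as usual. At the $i$-th light node use the $i$-th of $d$ independent
coins, as follows.
\begin{itemize}
\item With probability $1/4$, take the default edge without a query.
\item With probability $1/4$, query, take the default edge whatever the answer is,
and negate the multiplier if the answer is a mistake.
\item With probability $1/2$, query, follow the answer, and double the multiplier
if the answer is a mistake.
\end{itemize}
At the leaf, output its value times the multiplier. If $x$ gives the default answer
at a node, the default subtree receives expected coefficient 1. Otherwise the
default subtree receives $\frac14-\frac14=0$, and the other subtree receives
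$\frac12\cdot2=1$. By induction from the leaves, the expected output is the value
of the guessing form at $x$. By (\ref{path}) the multiplier has absolute value at
most $2^k$. Hence, on $S$,
\begin{equation}\label{skip}
 T=2^k\,\E\,T',
\end{equation}
where $T'$ is a random tree with values in $[-1,1]$ and depth at most $kq+X$. Here
$X$ counts the coins that call for a query, so it is binomial with parameters $d$
and $3/4$.

Put $d_0=15kq^2$ and $w(d)=(1+d/d_0)^{10k}$. Suppose $d>40d_0=600kq^2$. Then
\[
 \frac{d_0+kq+X}{d_0+d}\le0.05+\frac Xd,\qquad
 \Pr[X>0.8d]\le e^{-d/200}\le e^{-3k},
\]
the latter by Hoeffding's inequality. Therefore
\begin{equation}\label{gain}
 \frac{2^k\,\E\,w(kq+X)}{w(d)}\le(2\cdot0.85^{10})^k+(2\cdot1.05^{10}e^{-3})^k
 \le0.4^k+0.17^k<1 .
\end{equation}

Now let $T$ have any depth $d$. Among all finite representations $T=\sum_ic_iT_i$ on
$S$, where $T_i$ has values in $[-1,1]$ and depth $d_i$, choose one that minimizes
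$\sum_i|c_i|w(d_i)$. A minimum exists: by convexity it suffices to use the finitely
many $\pm1$-valued trees without repeated queries. By (\ref{skip}) and
(\ref{gain}), a term with $c_i\ne0$ and $d_i>600kq^2$ could be replaced by strictly
cheaper terms. So Lemma~\ref{shallow} applies to every term. Since
$\sum_i|c_i|\le w(d)$, the theorem follows.
\end{proof}

\section{General Upper and Lower Bounds}

\begin{theorem}\label{main}
Let $f$ be any nonconstant function on a set $S$ of $M$ oracles, and let
$q\ge\sqrt{L(f)}$ be an integer. Then
\[
 Q_E(f)=O\left(q\cdot\min\left\{\left\lceil\frac{\log M}{\log2q}\right\rceil,\
 \Ld(S)\right\}\right).
\]
In particular, one may take $q=12Q(f)$ or $q=\lceil\sqrt{6R(f)}\,\rceil$.
\end{theorem}

We keep $\Phi$ and $k$ from Section~3 and prove $Q_E(f)=O(kq)$ for either choice of
$\Phi$. Fix
\[
 \gamma=2^{22},\qquad\rho=1+1/\gamma,\qquad\ell=16q^2 .
\]
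A \emph{randomized tree} of depth $d$ is a distribution over decision trees of depth
at most $d$ whose leaves are labelled with outcomes. A \emph{local probability} is
a function on $S$ that gives the probability of an event for a randomized tree of
depth $\ell$. Before the proof we introduce a norm that controls the weight of
estimators and behaves well under products.

{\bf The Tree Norm.}
Put $d_1=24\gamma k\ell$ and $\omega(d)=(1+d/d_1)^{12k}$. Then
\begin{equation}\label{omega}
 \omega(d+d')\le\omega(d)\omega(d'),\qquad
 \omega(j\ell)\le\min\left\{\rho^j,\ \Bigl(1+\frac j{12k}\Bigr)^{12k}\right\}.
\end{equation}
Call a decision tree with complex values \emph{admissible} if the value at every
leaf of depth $d$ has modulus at most $1/\omega(d)$. For $h:S\to\mathbb C$, let
$\|h\|$ be the infimum of all $t>0$ such that $h/t$ is, on $S$, a convex
combination of admissible trees. It is finite, since trees of depth $N$ compute all
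functions, and it is at least $\max|h|$. Thus it is a norm on the
finite-dimensional space $\mathbb C^S$, and $\|1\|=1$.

\begin{lemma}\label{norm}
{\rm(a)} $\|hh'\|\le\|h\|\,\|h'\|$.

{\rm(b)} If a randomized tree of depth $d$ has outcome $o$ with probability
$p_o(x)$, then $\|\sum_op_oh_o\|\le\omega(d)\max_o\|h_o\|$ for all functions $h_o$.

{\rm(c)} Every real $h$ has an estimator with $C_0kq$ queries and weight
$C_1^k\|h\|$, where $C_1\ge1$ is a constant.
\end{lemma}
\begin{proof}
By convexity and scaling, it suffices to prove (a) and (b) for admissible trees and
a deterministic outer tree. For (a), attach the second tree to each leaf of the
first and multiply the values. For (b), attach $h_o$ to each leaf labelled $o$. In
both cases apply the first inequality of (\ref{omega}).

For (c), take real parts and consider one real admissible tree. Write it as
$\sum_{m\ge1}T_m$, where $T_m$ keeps the values of the leaves with depth in
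$[(m-1)d_1,md_1)$ and is zero elsewhere. We can cut $T_m$ at depth $md_1$, and its
values are bounded by $m^{-12k}$. Since $d_1=384\gamma kq^2$, Theorem~\ref{sim}
gives it an estimator with weight at most $C_0^k(385\gamma)^{10k}m^{-2k}$. The sum
over $m$ is $2^{O(k)}$.
\end{proof}

A local probability that is small on the inputs we care about need not have small
norm, because it may be close to 1 on other inputs. The next lemma gets around
this. We shall write $u=ue^{-\gamma u}\cdot e^{\gamma u}$. The first factor has
small norm, and the second can be cut off where $u$ is large.

\begin{lemma}\label{cutoff}
Let $u$ be a local probability.

{\rm(a)} $\|ue^{-\gamma u}\|\le e/\gamma$.

{\rm(b)} For every $a\ge0$ there is a real function $\Psi$ on $S$ such that
$\Psi(x)=e^{au(x)}$ whenever $u(x)\le1/\gamma$, and
$\|\Psi\|\le C_2^ke^{3a/\gamma}$. Here $C_2\ge1$ is a constant.
\end{lemma}
\begin{proof}
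(a) The probability that the event occurs exactly once in $j+1$ independent runs is
$(j+1)u(1-u)^j$. By Lemma~\ref{norm}(b) this function has norm at most
$\rho^{j+1}$. Expanding $e^{-\gamma u}=e^{-\gamma}e^{\gamma(1-u)}$ gives
\[
 \|ue^{-\gamma u}\|\le e^{-\gamma}\sum_{j\ge0}\frac{\gamma^j\rho^{j+1}}{(j+1)!}
 \le\frac{e^{\gamma\rho-\gamma}}{\gamma}=\frac e\gamma .
\]

(b) We first show that, for real $\theta$,
\begin{equation}\label{growth}
 \|e^{i\theta u}\|\le e^{4k}(1+\theta^2/k^2)^{12k}.
\end{equation}
Put $m=1+\theta^2/k^2$ and $\lambda=km$. Then
\[
 e^{i\theta u}=e^{-\lambda}\sum_{j\ge0}\frac{\lambda^j}{j!}
 \Bigl(1+\frac{i\theta u}{\lambda}\Bigr)^j .
\]
The $j$-th power here equals $\E(1+i\theta/\lambda)^Y$, where $Y$ counts the
occurrences of the event in $j$ independent runs. By Lemma~\ref{norm}(b) its norm is
at most $\omega(j\ell)(1+\theta^2/\lambda^2)^{j/2}$. We have
$\theta^2/\lambda^2\le1/m$. By (\ref{omega}) and $m\ge1$ we also have
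\[
 \omega(j\ell)\le m^{12k}\Bigl(1+\frac j{12km}\Bigr)^{12k}\le m^{12k}e^{j/m}.
\]
Summing over $j$,
\[
 \|e^{i\theta u}\|\le m^{12k}\exp\bigl(\lambda(e^{1.5/m}-1)\bigr)
 \le m^{12k}\exp\bigl(k(e^{1.5}-1)\bigr).
\]
This proves (\ref{growth}).

Now put $\eta=1/\gamma$ and $r=24k+2$. Let $\chi$ be the convolution of the
indicator of $[-\eta,2\eta]$ with $r$ copies of the uniform density on
$[-\eta/r,\eta/r]$. Then $\chi=1$ on $[0,\eta]$. Set $\psi(t)=e^{at}\chi(t)$ and
$\Psi=\psi(u)$, so that $\Psi$ has the required values. The function $\psi$ is the
convolution of the same $r+1$ functions, each multiplied by $e^{at}$. The Fourier
transform of the first is bounded by $3\eta e^{2a\eta}$, and that of each other one
by $e^{a\eta/r}\min\{1,\gamma r/|\theta|\}$. Hence
$\widehat\psi(\theta)=\int\psi(t)e^{-i\theta t}dt$ satisfies
\[
 |\widehat\psi(\theta)|\le3\eta e^{3a\eta}\min\{1,\gamma r/|\theta|\}^r .
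\]
Substitute $\theta=\gamma rt$. Since $r\le26k$, we have
$1+\theta^2/k^2\le(27\gamma)^2\max\{1,t^2\}$. Fourier inversion and (\ref{growth})
give
\[
 \|\Psi\|\le\frac1{2\pi}\int|\widehat\psi(\theta)|\,\|e^{i\theta u}\|\,d\theta
 \le\frac{3r}{2\pi}\,e^{3a\eta}e^{4k}(27\gamma)^{24k}\int\min\{1,t^{-2}\}\,dt .
\]
The last integral equals 4, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{amplify} it suffices to give each $g=(-1)^{s\cdot f}$ an
estimator with $O(kq)$ queries and weight 2. Condition (\ref{cert}) for $f$ implies
the same condition for $g$, with $L=q^2$ and with signs as the values $v(z)$.

The following algorithm makes $n\ge6k$ moves, where $n=O(k)$ is fixed at the end of
the proof.

{\it Step 1.}~Set $Z=S$. Make $n$ moves, each by Step 2 if $Z$ is not flat and by
Step 3 if it is.

{\it Step 2.}~Query splitting columns classically, one at a time, and remove the
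inconsistent rows from $Z$ after each. Stop when $Z$ is flat or $q$ queries have
been made.

{\it Step 3.}~Let $z$ be the guess of $Z$. Draw $\ell$ columns independently from
$\pi_z$, and discard those that are constant on $Z$. Search the rest for a column
$j$ with $x_j\ne z_j$, using Proposition~\ref{search}(a) with
$\varepsilon=1/(2\gamma)$. If one is found, replace $Z$ by $Z_{j,1-z_j}$. Otherwise
leave $Z$ unchanged, call the move a \emph{miss}, and cast a vote for $v(z)$.

{\it Step 4.}~Output the majority of the votes, breaking a tie in favour of $+1$.

Each move makes $O(q)$ queries, and the true oracle always stays in $Z$. We record
three further facts.

First, at most $2k+1$ moves are not misses. Indeed, a successful search lowers
$\Phi$ by at least 1, and so does a run of Step 2 with $q$ queries. There are at
most $k$ moves of these two kinds. After any shorter run of Step 2, the next move
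that is not a miss is a successful search. So there are at most $k+1$ shorter runs.
It follows that at least $n/2$ votes are cast.

Second, let $P_{Z,Z'}(x)$ be the probability that a move takes $Z$ to $Z'$ on oracle
$x$. This is defined for all $x\in S$, even for $x\notin Z$. For each $Z$, these are
the outcome probabilities of a randomized tree of depth $\ell$. In Step 3, that tree
reads all the sampled columns and then imitates the output distribution of the
quantum search. In particular, for flat $Z$ the miss probability $\mu_Z=P_{Z,Z}$ is
a local probability.

Third, wrong votes are unlikely. If $Z$ is flat with guess $z$, $x\in Z$ and
$g(x)\ne v(z)$, then no column with $x_j\ne z_j$ is constant on $Z$. So
(\ref{cert}) gives
\begin{equation}\label{miss}
 \mu_Z(x)\le(1-1/q^2)^\ell+\frac1{2\gamma}\le e^{-16}+\frac1{2\gamma}\le\frac1\gamma .
\end{equation}

Let $\tau=(Z_0,\ldots,Z_n)$ range over the sequences of sets that can occur. Its
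probability is $p_\tau=\prod_{t=1}^nP_{Z_{t-1},Z_t}$, and we denote its output by
$o_\tau$. The algorithm is an estimator with weight 1 for
\[
 G=\sum_\tau o_\tau p_\tau ,
\]
and $\|G\|\le\rho^n\le2^n$ by Lemma~\ref{norm}(b). We shall prove that the bias
$\Delta=g-G$ has very small \emph{norm}.

Let $I_\tau$ be the set of moves that voted for $o_\tau$, so that $|I_\tau|\ge n/4$.
Write $\mu_t$ for $\mu_{Z_{t-1}}$. The average
$u_\tau=|I_\tau|^{-1}\sum_{t\in I_\tau}\mu_t$ is a local probability. Let
$\Psi_\tau$ be given by Lemma~\ref{cutoff}(b) for $u_\tau$ and $a=\gamma|I_\tau|$,
and define
\[
 \tilde p_\tau=\Psi_\tau\prod_{t\notin I_\tau}P_{Z_{t-1},Z_t}
 \prod_{t\in I_\tau}\mu_te^{-\gamma\mu_t}
 =p_\tau\,\Psi_\tau\,e^{-\gamma|I_\tau|u_\tau}.
\]

{\bf Claim 1.} \emph{If $o_\tau\ne g(x)$, then $\tilde p_\tau(x)=p_\tau(x)$.}

This is clear if $p_\tau(x)=0$. Otherwise $x$ lies in every $Z_t$, and every move in
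$I_\tau$ cast a wrong vote. By (\ref{miss}), $u_\tau(x)\le1/\gamma$. So
$\Psi_\tau(x)$ cancels the exponential exactly.

{\bf Claim 2.} \emph{If $|c_\tau|\le1$ for all $\tau$, then
$\|\sum_\tau c_\tau\tilde p_\tau\|\le\delta$, where $\delta=C_2^k4^{-n}$.}

Fix $I\subseteq\{1,\ldots,n\}$ with $|I|\ge n/4$, and consider the terms with
$I_\tau=I$. Write their sum as a nested sum over $Z_1,\ldots,Z_n$, and bound it from
the inside out. The innermost function is $c_\tau\Psi_\tau$ or $0$, and has norm at
most $C_2^ke^{3|I|}$. At a move $t\notin I$ we sum over $Z_t$ with coefficients
$P_{Z_{t-1},Z_t}$. By Lemma~\ref{norm}(b) this multiplies the bound by at most
$\rho\le2$. At a move $t\in I$ the only choice is $Z_t=Z_{t-1}$, and we multiply by
$\mu_te^{-\gamma\mu_t}$. By Lemmas~\ref{norm}(a) and~\ref{cutoff}(a) this multiplies
the bound by at most $e/\gamma$. Since $e^4/\gamma\le2^{-16}$, the terms with
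$I_\tau=I$ have total norm at most
\[
 C_2^k\,2^n(e^4/\gamma)^{|I|}\le C_2^k\,2^n16^{-n}.
\]
There are at most $2^n$ sets $I$, which proves Claim 2.

Put $E_0=\sum_\tau\tilde p_\tau$ and $E_1=\sum_\tau o_\tau\tilde p_\tau$. A term with
$o_\tau=g(x)$ contributes nothing to the bias. So Claim 1 gives the identity
\[
 \Delta=\sum_\tau(g-o_\tau)p_\tau=\sum_\tau(g-o_\tau)\tilde p_\tau
 =gE_0-E_1=\Delta E_0+GE_0-E_1
\]
on $S$. By Claim 2 and Lemma~\ref{norm}(a),
\[
 \|\Delta\|\le\delta\|\Delta\|+2^n\delta+\delta .
\]
Now choose $n=O(k)$ so large that $n\ge6k$ and $4(C_1C_2)^k2^{-n}\le1$. Then
$\delta\le1/2$. As $\|\Delta\|$ is finite, we obtain
\[
 \|\Delta\|\le4\cdot2^n\delta=4C_2^k2^{-n}\le C_1^{-k}.
\]
By Lemma~\ref{norm}(c), $\Delta$ has an estimator with $O(kq)$ queries and weight 1.
Hence $g=G+\Delta$ has an estimator with $O(kq)$ queries and weight 2. The last
sentence of the theorem follows from Proposition~\ref{hybrid}.
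\end{proof}

Neither bound of Theorem~\ref{main} can be improved by more than a constant factor.

\begin{theorem}\label{lower}
There is a constant $c>0$ such that the following hold for every integer $q\ge1$.

{\rm(a)} For every $M\ge2q^2$, some two-class problem with at most $M$ oracles has
$Q(f)\le q$ and $Q_E(f)\ge cq\log M/\log2q$.

{\rm(b)} For every integer $d\ge1$, some two-class problem with $\Ld(S)\le d$ has
$Q(f)\le q$ and $Q_E(f)\ge cqd$.
\end{theorem}
\begin{proof}
In all the examples $f$ asks whether $x$ is zero, and $S$ consists of the zero
string and all strings of certain Hamming weights. Take an exact $T$-query
algorithm, and let $p(w)$ be its probability of answering ``zero'', averaged over
all strings of weight $w$. By \cite{BBCMW01}, $p$ is a polynomial of degree at most
$2T$ with values in $[0,1]$ at $w=0,\ldots,N$. It satisfies $p(0)=1$ and vanishes at
the other promised weights.

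By Proposition~\ref{search}(c), there is a constant $c_0\ge1$ such that $c_0\sqrt B$
queries distinguish the zero string from strings of density at least $1/B$. Put
$B=\lfloor(q/c_0)^2\rfloor$.

Suppose first that $B<12$, so that $q=O(1)$. Take $N=\lfloor\log M\rfloor$ in (a)
and $N=d$ in (b), and allow all weights at least $2N/3$. One random query solves the
problem with bounded error. The polynomial $p$ has at least $N/3$ roots, so
$T\ge N/6$, as required.

Now suppose $B\ge12$. For an integer $m\ge1$, take $N=mB$ and allow the weights
$m,\ldots,2m$. Then
\[
 Q(f)\le q,\qquad\Ld(S)\le2m,\qquad|S|\le(eB/2)^{2m}\le(2q^2)^{2m}.
\]
We claim that $T=\Omega(m\sqrt B)$ once $m$ is at least a constant $m_0\ge1$. We may
assume $2T\le N/2$. Write $p(w)=h(w)\prod_{i=m}^{2m}(1-w/i)$. Then $h(0)=1$, and
$|h(w)|\le2^{-m}$ at the integers of $[6m,N]$, an interval of length at least $N/2$.

We use two facts about a polynomial of degree at most $t$. If it is bounded by 1 on
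$\{0,\ldots,n\}$ and $t\le n$, then it is bounded by $ae^{bt^2/n}$ on $[0,n]$, for
absolute constants $a,b$ \cite{CR92}. If it is bounded by 1 on $[-1,1]$, then by the
extremal property of Chebyshev polynomials it is bounded by $e^{t\sqrt{2\xi}}$ at
$\pm(1+\xi)$. When $[6m,N]$ is mapped to $[-1,1]$, the point $0$ has
$\xi=12m/(N-6m)\le24/B$. With $t=2T=y\,m\sqrt B$ we get
\[
 1=h(0)\le2^{-m}a\exp\bigl(m(2by^2+7y)\bigr).
\]
For $m\ge m_0$ this forces $y=\Omega(1)$, which is the claim.

Choose $m=\lfloor\log M/(2\log(2q^2))\rfloor$ in (a) and $m=\lfloor d/2\rfloor$ in
(b). If $m\ge m_0$, we are done. Otherwise the asserted lower bound is only $O(q)$.
Then we take $N=B$ and allow weight 1. This problem has $B+1\le2q^2$ oracles,
$\Ld(S)=1$ and $Q(f)\le q$, and it needs $\Omega(\sqrt B)=\Omega(q)$ queries
\cite{BBBV97}.
\end{proof}

\section{Tight Bounds for Small $M$ and Classical Bounds}

In \cite{AIK04}, tight bounds in terms of one simple parameter were obtained for
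random, balanced and hybrid matrices in suitable ranges. We now obtain such a bound
for every problem whose promise has size polynomial in its complexity. First we
note that the algorithm of Section~4 can be run classically.

\begin{proposition}\label{rand}
For $q\ge\sqrt{L(f)}$ and $k$ as in Section~3, $R(f)=O(kq^2)$.
\end{proposition}
\begin{proof}
Run Steps 1--4 of the proof of Theorem~\ref{main} with $n=6k$. Read the sampled
columns classically, vote for the classes of $f$, and output the most frequent vote.
At least $n/2$ votes are cast, so a wrong output needs at least $n/4$ wrong votes.
By (\ref{miss}) and a union bound over sets of moves, this has probability at most
$2^n\gamma^{-n/4}<1/3$.
\end{proof}

\begin{theorem}\label{small}
Fix $\alpha>0$. If $M\le(2Q(f))^\alpha$, or if $\Ld(S)\le\alpha$, then $Q_E(f)$,
$Q(f)$ and $\sqrt{R(f)}$ are all $\Theta(\sqrt{L(f)})$, with constants depending
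only on $\alpha$.
\end{theorem}
\begin{proof}
Proposition~\ref{hybrid} gives the lower bounds. Put $q=\lceil\sqrt{L(f)}\,\rceil$.
By Theorem~\ref{main} and Proposition~\ref{rand}, it remains to show that $k=O(1)$
for one of the two potentials. This is immediate if $\Ld(S)\le\alpha$. In the other
case Theorem~\ref{main} gives $Q(f)=O(q\log2Q(f))$, and hence $Q(f)=O(q^2)$.
Therefore $\log M\le\alpha\log2Q(f)=O(\log2q)$.
\end{proof}

By Theorem~\ref{lower}(a), no superpolynomial bound on $M$ would suffice for
$Q_E(f)=O(Q(f))$.

The classical counterpart $D(f)=O(R(f))$ of Theorem~\ref{small} is false. A variant
of the hybrid matrix of \cite{AIK04} shows this; a similar example appears in
\cite{AGM26}. Take $2^t$ blocks of columns, each indexed by $\mathbb F_2^t$. Let $S$
contain the zero row, and every row that is a nonzero linear function on one block
and zero elsewhere. Let $f$ ask whether $x$ is zero. Then $M\le4^t$,
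$R(f)=\Theta(2^t)$ and $Q(f)=\Theta(2^{t/2})$. On the zero row a deterministic
algorithm must query every block at least $t$ times, since fewer zero answers are
consistent with a nonzero linear function. So
\[
 D(f)\ge t2^t=\Omega(R(f)\log M).
\]
Thus Adleman's factor $\log M$ is necessary for classical algorithms even on
promises of polynomial size, where quantum algorithms lose only a constant.

\section{Concluding Remarks}

Three questions remain. First, our bounds depend on the whole set $S$. It would be
interesting to know whether $M$ can be replaced by the size of the largest class,
plus one, in Theorem~\ref{main} with $q=12Q(f)$.

Second, we use the given quantum algorithm only through the distributions $\pi_z$,
because Theorem~\ref{sim} compresses classical decision trees. A version of that
theorem for arbitrary quantum algorithms would allow the smooth cutoff to be applied
to the given algorithm directly. This might answer the first question.

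Third, the gates of our algorithm are computed from the full matrix $S$, and its
constants are large. We do not know for which succinctly described promises the
optimal number of queries can be reached by circuits of small size.

\end{document}
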